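# Decentralized Matrix Sensing Without a Spectral-Gap Condition: Global Guarantees at Order-Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d\times d$ positive semidefinite matrix of rank $r$ from linear measurements spread over a connected network of $m$ agents. The agents run decentralized gradient descent (DGD) on $d\times k$ factors, with a symmetric lazy gossip matrix. We assume that the measurements seen by a $t$-step random walk from any agent satisfy a restricted isometry property with a finite condition number $\kappa$. No agent needs to identify the matrix alone.

Suppose that $k\gtrsim\kappa^2r$ and that the stepsize is below an explicit threshold, which involves the network only through these $t$ steps. We prove that every second-order critical point of the DGD potential is exact in the noiseless case, and obeys an explicit error bound under noise. DGD converges to such a point from almost every initialization in a ball, whose radius enters the threshold. The width $\kappa^2r$ is optimal up to a constant, already for one agent.

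For Gaussian measurements and $k$ a large constant multiple of $r$, a total of $O(r(d+\log m))$ samples suffices on every connected network. This holds even with one sample per agent, and for any conditioning of the target. On graphs of polynomial growth, DGD with small periodic perturbations has a polynomial round complexity with no explicit dependence on $m$ or on the spectral gap.

## 1 Introduction

Let $M\succeq0$ be an unknown $d\times d$ matrix of rank $r\ge1$. Agent $i\in[m]$ observes
$$y_i=\mathcal A_i(M)+\zeta_i,$$
where $\mathcal A_i$ is a linear map on symmetric matrices and $\zeta_i$ is noise. Its Burer–Monteiro loss is
$$f_i(U)=\tfrac14\|\mathcal A_i(UU^\top)-y_i\|^2,\qquad U\in\mathbb R^{d\times k}.$$
Given a gossip matrix $W=(w_{ij})$, the agents run DGD [11], with one communication round per iteration:
$$U_i^{\ell+1}=\sum_jw_{ij}U_j^\ell-\alpha\nabla f_i(U_i^\ell).\tag{1}$$
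This is gradient descent with stepsize $\alpha$ on the potential
$$F(\mathbf U)=\sum_if_i(U_i)+\frac1{2\alpha}\mathcal D(\mathbf U),\qquad \mathcal D(\mathbf U)=\frac12\sum_{i,j}w_{ij}\|U_i-U_j\|^2,\tag{2}$$
where $\mathbf U=(U_1,\dots,U_m)$.

Maros and Scutari [9] gave the first statistical and communication guarantees for a decentralized gradient method on this problem. Their *in-network* restricted isometry property (RIP) compares the agents' variables with the network average. It leads to the requirement that each gossip step shrink disagreement by a factor polynomial in $m$, so every iteration must mix information across the whole network.

Without global mixing, two difficulties appear. Local losses built from few measurements have many wrong minimizers. Moreover, a factor is determined only up to rotation, so distant regions can settle on incompatible factors. The second difficulty persists with unlimited data. This paper shows that a constant-factor increase of the width $k$, together with a stepsize set by local mixing, overcomes both.

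### 1.1 Main contributions

The results use the assumptions of Section 2. The first three hold under the width and stepsize conditions (4).

* **Landscape and global convergence (Theorem 1).** In the noiseless case, all second-order critical points of (2) are exact and consensual. With noise they satisfy an explicit error bound. DGD reaches one from almost every initialization in a ball. The RIP condition number can be arbitrarily large, and the condition number of $M$ plays no role.

* **Sample complexity (Corollary 1).** With $k\asymp r$, a total of $N\gtrsim r(d+\log m)$ Gaussian measurements suffices on every connected network. This is order-optimal when $\log m\lesssim d$. In that regime a sufficiently small stepsize also gives the centralized error $\sigma^2dr/N$ at noise level $\sigma$.

* **Round complexity (Theorem 2).** On graphs of polynomial growth, periodically perturbed DGD approaches the error bound in polynomially many rounds, in expectation and on average over epochs. The count involves $m$ only through the stepsize.

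* **Necessity of the width (Proposition 1).** Width of order $\kappa^2r$ is necessary. At $k=r$, no stepsize works for all networks, even with exact isometries.

### 1.2 Related works

**Centralized matrix sensing.** Absence of spurious minima under a small RIP constant goes back to [2]. Zhang [18] showed that width of order $\kappa^2r$ handles any condition number $\kappa$, and that this order is needed. Theorem 1 shows that decentralization costs at most a constant factor in width.

**Decentralized low-rank recovery.** The closest work is [9], which extends the small-initialization analysis of [14] to a scheme with two gossip steps per iteration. Its Gaussian sample requirement is quadratic in $r$ and polynomial in the condition number of $M$. Its final error depends on the initialization scale. We remove these restrictions and its connectivity requirement for the iteration (1). On the other hand, [9] allows arbitrary width at no sample cost and has a logarithmic dependence on the accuracy. We obtain neither feature.

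Benign landscapes are also known for asymmetric problems whose columns are split among the agents [7, 19]. There each agent has a private factor, which forces consensus at all critical points. This fails for (2), by Proposition 1(b).

**Nonconvex DGD.** Convergence and saddle avoidance are studied in [4, 17], and perturbed variants in [12, 15]. Their guarantees for the original objective rely on approximate global consensus. Vogels, Hendrikx and Jaggi [16] replaced the spectral gap by an effective number of neighbors for convex problems. Definition 1 combines that viewpoint with the idea of an in-network RIP.

**Synchronization.** Over-parameterized synchronization on Stiefel manifolds is benign on all connected graphs [8, 10]. From McRae and Boumal [10] we take the device of summing the Hessian over test directions driven by randomness common to all nodes. Their variables lie on a known manifold. Here the manifold is unknown, the variables are unconstrained, and the local losses are degenerate, so new test directions are needed.

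## 2 Preliminaries

### 2.1 Basic definitions and assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, also for stacked variables, and $\operatorname{sym}(X)=(X+X^\top)/2$. The letters $c,C$ denote positive universal constants. A *second-order critical point* satisfies $\nabla F=0$ and $\nabla^2F\succeq0$. We measure accuracy by
$$\operatorname{err}(\mathbf U)=\frac1m\sum_i\|U_iU_i^\top-M\|^2.$$

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and stochastic, with $w_{ii}\ge2/3$. The graph of its nonzero entries is connected.

The diagonal condition can be enforced by passing to $(2I+W)/3$. It gives $W\succeq I/3$.

### 2.2 A local in-network RIP

**Definition 1.** The maps $(\mathcal A_i)$ satisfy the *local in-network RIP* with horizon $t\ge0$ and constants $L_0\ge\dots\ge L_t\ge\mu>0$ if, for all $i$ and all symmetric $Z$ of rank at most $3k$,
$$\sum_j(W^u)_{ij}\|\mathcal A_jZ\|^2\le L_u\|Z\|^2\quad(0\le u\le t),\qquad \sum_j(W^t)_{ij}\|\mathcal A_jZ\|^2\ge\mu\|Z\|^2.$$
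We set
$$L=L_t,\qquad\kappa=L/\mu,\qquad\Lambda=\Big(\sum_{u=0}^t\sqrt{L_u}\Big)^2.\tag{3}$$

If every agent satisfies an RIP alone, one can take $t=0$. At the other extreme, suppose that only the pooled measurements satisfy an RIP of order $3k$, with condition number $\kappa_0$. Then, however they are split, Definition 1 holds with $\kappa=3\kappa_0$ once all entries of $W^t$ lie in $[\frac1{2m},\frac3{2m}]$.

The scale of the data is any number $R\ge\|M\|$ such that
$$\sum_j(W^u)_{ij}\|y_j\|^2\le L_uR^2\qquad(i\in[m],\ u\le t).$$
For the noise, let $\|G\|_{(3k)}$ be the supremum of $\langle G,Z\rangle$ over symmetric unit-norm $Z$ of rank at most $3k$. Define
$$\nu_u^2=\frac1m\sum_i\Big\|\sum_j(W^u)_{ij}\mathcal A_j^*\zeta_j\Big\|_{(3k)}^2,\qquad\bar\nu=\sum_{u<t}\nu_u.$$
Without noise, $\nu_t=\bar\nu=0$ and we may take $R=\|M\|$.

## 3 Main Results

**Theorem 1.** There are universal constants $C_0,C_1,c_0>0$ with the following property. Suppose that Assumption 1 and the local in-network RIP hold. Choose $k$, $S$ and $\alpha$ with
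$$k\ge C_0\kappa^2r,\qquad S\ge C_0\sqrt{\kappa k}\,R,\qquad0<\alpha\le\frac{c_0}{\Lambda S},\tag{4}$$
and put
$$\Delta=C_1\Big(\frac{\nu_t^2}{\mu^2}+\frac{\alpha S\bar\nu^2}{\mu}\Big).$$

(i) Every second-order critical point of $F$ satisfies $\operatorname{err}(\mathbf U)\le\Delta$. In the noiseless case, $U_1=\dots=U_m$ and $U_iU_i^\top=M$.

(ii) For Lebesgue-almost every $\mathbf U^0$ with $\max_i\|U_i^0\|^2\le S/2$, the iteration (1) converges to a second-order critical point.

We next specialize to the *Gaussian model*. Agent $i$ has $n\ge1$ measurements, with $\mathcal A_iZ=n^{-1/2}(\langle A_{is},Z\rangle)_{s\le n}$. The $A_{is}$ are independent symmetric Gaussian matrices with $\langle A_{is},Z\rangle\sim\mathcal N(0,\|Z\|^2)$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2/n)$, independent of the $A_{is}$. Write
$$N=mn,\qquad\bar d=d+\log m,\qquad p_u=\max_{i,j}(W^u)_{ij},\qquad N_t=n/p_t.$$
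The effective sample size $N_t$ increases to $N$ as $t\to\infty$.

**Corollary 1.** Consider the Gaussian model under Assumption 1, with $k\ge Cr$ and $N_t\ge Ck\bar d$. With probability at least $1-e^{-\bar d}$, the local in-network RIP holds with
$$\mu=\tfrac12,\qquad L_u=C(1+p_uk\bar d/n),\qquad\kappa\le C,$$
and we may take $R=C(\|M\|+\sigma)$. On this event, Theorem 1 applies to all $S,\alpha$ as in (4), and
$$\Delta\le C\sigma^2\Big(\frac{k\bar d}{N_t}+\alpha\Lambda S\Big).$$
An admissible $t$ exists whenever $N\ge2Ck\bar d$. If the positive entries of $W$ are at least $w_{\min}$, it can be chosen so that
$$\Lambda\le C\Big(1+\frac{(k\bar d/n)^2}{w_{\min}}\Big)^2.\tag{5}$$

In the following comments, $k$ is a constant multiple of $r$.

* **On the sample size.** When $\log m\lesssim d$, exact recovery needs $O(dr)$ noiseless samples in total, which matches the number of degrees of freedom.

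* **On the statistical error.** Taking $\alpha\Lambda S\lesssim k\bar d/N_t$ gives error $O(\sigma^2r\bar d/N_t)$. For $\log m\lesssim d$, this is the centralized minimax order for $N_t$ samples [3]. One can choose $t$ with $N_t\ge N/2$, at the price of a smaller stepsize.

* **On the stepsize.** For weights bounded below, (5) depends on $m$ only through $\log m$. Better bounds hold when $p_u\lesssim1/m+(1+u)^{-5/2}$, as on expanders and on tori of fixed dimension at least five. Summing (3) then gives $\Lambda\lesssim1+r\bar d/n$. For comparison, at a noiseless solution the Hessian has an eigenvalue at least $2\|A_{is}U_i\|^2/n\gtrsim d\|M\|_{\rm op}/n$, with high probability. So on these networks, for $n\lesssim dr$ and $\log m\lesssim d$, condition (4) is within a factor $O(r^2)$ of the linear stability limit of DGD.

For a finite-time guarantee we use *perturbed DGD*, which runs (1) in epochs of $T$ iterations. At the start of each epoch, every agent adds to its factor an independent matrix with i.i.d. entries uniform on $[-h\sqrt S,h\sqrt S]$. Let $\mathbf U^{(e)}$ be the state just before the perturbation of epoch $e$.

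**Theorem 2.** Assume the setting of Theorem 1. Suppose that every graph ball of radius $\varrho\ge1$ has at most $(c_G\varrho)^D$ nodes. For $\varepsilon\in(0,1)$, let
$$\Upsilon=2+c_G+dk+(\alpha\mu S)^{-1}+\varepsilon^{-1}.$$
There are $T,K,h^{-1}\le\Upsilon^{C_D}$, with $C_D$ depending only on $D$, such that from every $\mathbf U^0$ with $\max_i\|U_i^0\|^2\le S/4$,
$$\frac1K\sum_{e<K}\mathbb E\operatorname{err}(\mathbf U^{(e)})\le\Delta+\varepsilon S^2.$$

Consider the Gaussian model on rings or fixed-dimensional grids with weights bounded below, and take the largest stepsize allowed by (4) and (5). The number of rounds $KT$ is then polylogarithmic in $m$, so it is eventually smaller than the diameter. Every graph satisfies the growth condition with $c_G=m$ and $D=1$, which gives a bound polynomial in $m$. We have not optimized the exponent.

**Proposition 1.** Consider noiseless measurements.

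(a) For $r\le k\le d-r$, there is an instance with $t=0$ and $\kappa\le8\sqrt{k/r}$ for which $F$ has a second-order critical point with positive error, on every network and for every $\alpha$.

(b) Let $k=r$ and let every $\mathcal A_i$ be an isometry. For every $M$ and every $\alpha\le1$, there is a network satisfying Assumption 1 on which $F$ has a local minimizer with positive error. This error does not depend on $\alpha$.

Part (a) is a version of the centralized obstruction of [18], included for completeness.

### 3.1 Sketch of the proof

The argument never compares the agents with their network average.

**Phase I: confinement.** A local loss need not be coercive, and a bound on $F$ limits an individual $\|U_i\|$ only by a quantity growing with $m$. We follow a random walk backward in time. Along it, the factors either vary quickly or stay nearly constant while meeting enough measurements. Both cases dissipate norm, which confines the iterates and all critical points.

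**Phase II: negative curvature.** We construct vector fields $V_\omega,Y$ on $\mathbb R^{d\times k}$. Imagine that each agent makes the small move
$$U\mapsto U+\sqrt\eta\sum_\omega g_\omega V_\omega(U)-\frac\eta2Y(U),$$
with the same Gaussians $g_\omega$. In mean square, this move brings any two factors closer, so it lowers $\mathcal D$ on every graph. It also moves $UU^\top$ almost straight toward $M$, with relative mean-square defect $O(\sqrt{r/k})$. The data term therefore decreases when $\kappa\sqrt{r/k}$ is small, up to a multiple of $\mathcal D$ that the stepsize condition absorbs.

## Appendix

## A Preliminaries: Consequences of the Local In-Network RIP

The following lemma is proved in Appendix G. We use $\mathcal D$ for any family indexed by the agents.

**Lemma 1.** Let $\mathbf P=(P_i)$ be symmetric matrices such that all $P_i$ and $P_i-P_j$ have rank at most $3k$. Then
$$\sqrt\mu\|\mathbf P\|-\sqrt{2\Lambda\mathcal D(\mathbf P)}\le\Big(\sum_i\|\mathcal A_iP_i\|^2\Big)^{1/2}\le\sqrt L\|\mathbf P\|+\sqrt{2\Lambda\mathcal D(\mathbf P)},\tag{6}$$
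$$\sum_i\langle\zeta_i,\mathcal A_iP_i\rangle\le\sqrt m\Big(\nu_t\|\mathbf P\|+\bar\nu\sqrt{2\mathcal D(\mathbf P)}\Big).\tag{7}$$

With $\rho_i=\mathcal A_i(UU^\top)-y_i$, the derivatives of the local losses are
$$\nabla f_i(U)=(\mathcal A_i^*\rho_i)U,\qquad\nabla^2f_i(U)[V,V]=\langle\rho_i,\mathcal A_i(VV^\top)\rangle+\tfrac12\|\mathcal A_i(UV^\top+VU^\top)\|^2.\tag{8}$$
Let $\mathcal S=\{\mathbf U:\max_i\|U_i\|^2\le S\}$, a convex set. On $\mathcal S$, each $\nabla^2f_i$ has operator norm at most $4L_0S$ and is $CL_0\sqrt S$-Lipschitz. Since $L_0\le\Lambda$, condition (4) gives
$$\tfrac16I\preceq I-\alpha\nabla^2F\preceq\tfrac76I\quad\text{on }\mathcal S.\tag{9}$$

## B Proof of Theorem 1

### B.1 Phase I

Set $T_0=4\lceil\Lambda/L\rceil$. The next lemma is proved in Appendix E.

**Lemma 2.** Under (4):

(a) Every critical point of $F$ lies in $\mathcal S$.

(b) If $\max_i\|U_i^0\|^2\le S/2$, then the iterates $\mathbf U^0,\dots,\mathbf U^{T_0}$ lie in $\mathcal S$, and
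$$\max_i\|U_i^{T_0}\|^2\le\max\big\{S/4,\ \max_i\|U_i^0\|^2\big\}.$$

### B.2 Phase II

**Step 1: The test fields.** The construction depends on neither the network nor the measurements. It is given in Appendix F.

**Lemma 3.** Let $k\ge Cr$. There are finitely many maps $V_\omega$ and a map $Y$, from $\mathbb R^{d\times k}$ to itself, with the following properties. Define
$$E=UU^\top-M,\qquad Q_\omega=UV_\omega^\top+V_\omega U^\top,\qquad B=E+\sum_\omega V_\omega V_\omega^\top-\operatorname{sym}(YU^\top).$$
For all $U,U'$, with primes denoting evaluation at $U'$:

(a) $\sum_\omega\|V_\omega-V_\omega'\|^2\le\frac14\|U-U'\|^2$, and $U\mapsto Y(U)-U$ is $\frac14$-Lipschitz.

(b) $\|B\|^2+\sum_\omega\|Q_\omega\|^2\le C\sqrt{r/k}\,\|E\|^2$.

(c) $\|B-B'\|^2+\sum_\omega\|Q_\omega-Q_\omega'\|^2\le C\|M\|_{\rm op}\|U-U'\|^2$.

(d) $\sum_\omega\|V_\omega\|^2+\|Y-U\|^2\le C\operatorname{tr}M$.

**Step 2: The curvature inequality.** Apply these maps at every agent, writing $\mathbf V_\omega=(V_\omega(U_i))_i$ and similarly for the others.

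**Proposition 2.** Under (4), every $\mathbf U\in\mathcal S$ satisfies
$$\sum_\omega\nabla^2F(\mathbf U)[\mathbf V_\omega,\mathbf V_\omega]-\langle\nabla F(\mathbf U),\mathbf Y\rangle\le-\frac{\mu m}8\big(\operatorname{err}(\mathbf U)-\Delta\big).\tag{10}$$
Moreover, $\sum_\omega\|V_\omega(U_i)\|^2+\|Y(U_i)\|^2\le CS$ for every $i$.

*Proof.* The last claim follows from Lemma 3(d) and $\operatorname{tr}M\le\sqrt rR\le S$.

Write $\mathcal D=\mathcal D(\mathbf U)$. By Lemma 3(a), the network term of (2) contributes to the left side of (10) the amount
$$\frac1\alpha\Big(\sum_\omega\mathcal D(\mathbf V_\omega)-\frac12\sum_{i,j}w_{ij}\langle U_i-U_j,Y_i-Y_j\rangle\Big)\le-\frac{\mathcal D}{2\alpha}.$$
By (8), the loss of agent $i$ contributes
$$\begin{aligned}&\langle\mathcal A_iE_i-\zeta_i,\mathcal A_i(B_i-E_i)\rangle+\tfrac12\sum_\omega\|\mathcal A_iQ_{\omega,i}\|^2\\&\quad\le-\tfrac12\|\mathcal A_iE_i\|^2+\tfrac12\|\mathcal A_iB_i\|^2+\tfrac12\sum_\omega\|\mathcal A_iQ_{\omega,i}\|^2+\langle\zeta_i,\mathcal A_i(E_i-B_i)\rangle.\end{aligned}$$

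In the construction, $Q_\omega$ has rank at most two and $B$ has range inside that of $M$; see (17) and (18). Hence Lemma 1 applies to all these families.

On $\mathcal S$ we have $\mathcal D(\mathbf E)\le4S\mathcal D$. Lemma 3(c) gives $\mathcal D(\mathbf B)+\sum_\omega\mathcal D(\mathbf Q_\omega)\le CS\mathcal D$. By (6) and Lemma 3(b), for $C_0$ large,
$$\sum_i\|\mathcal A_iE_i\|^2\ge\frac\mu2\|\mathbf E\|^2-8\Lambda S\mathcal D,$$
$$\frac12\sum_i\Big(\|\mathcal A_iB_i\|^2+\sum_\omega\|\mathcal A_iQ_{\omega,i}\|^2\Big)\le CL\sqrt{\frac rk}\|\mathbf E\|^2+C\Lambda S\mathcal D\le\frac\mu{16}\|\mathbf E\|^2+C\Lambda S\mathcal D.$$
By (7), the noise terms sum to at most
$$\sqrt m\big(2\nu_t\|\mathbf E\|+C\bar\nu\sqrt{S\mathcal D}\big)\le\frac\mu{16}\|\mathbf E\|^2+\frac{\mathcal D}{4\alpha}+Cm\Big(\frac{\nu_t^2}\mu+\alpha S\bar\nu^2\Big).$$
The total coefficient of $\mathcal D$ is $C\Lambda S-1/(4\alpha)$, which is negative for $c_0$ small. Adding the estimates proves (10). ∎

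### B.3 Summary

*Proof of (i).* A second-order critical point lies in $\mathcal S$ by Lemma 2(a). The left side of (10) is nonnegative there, so $\operatorname{err}\le\Delta$. Without noise, all residuals and local gradients then vanish. Criticality gives $(I-W)\mathbf U=0$, and connectivity gives consensus.

*Proof of (ii).* The remaining argument is standard [4, 6, 17]. Applying Lemma 2(b) repeatedly keeps the trajectory in $\mathcal S$. By (9),
$$F(\mathbf U^\ell)-F(\mathbf U^{\ell+1})\ge\frac1{2\alpha}\|\mathbf U^{\ell+1}-\mathbf U^\ell\|^2.\tag{11}$$
A bounded gradient sequence of a real analytic function that satisfies (11) converges [1]. Its limit is a critical point.

At a critical point with a negative Hessian eigenvalue, the iteration map is a local diffeomorphism by (9), and its Jacobian has an eigenvalue above one. By the center-stable manifold theorem [13, Thm. III.7], this point has a neighborhood such that the orbits staying in it start in a null set. Countably many of these neighborhoods cover all such critical points.

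The Jacobian determinant of the iteration map is a nonzero polynomial, so preimages of null sets are null. Thus the initializations converging to these points form a null set. ∎

## C Proof of Theorem 2

Rescale so that $\mu=S=1$. Then $T_0\le\Upsilon$. On $\mathcal S$ we have $F\le Cm/\alpha$ and $\operatorname{err}\le4$, and each $\alpha\nabla^2f_i$ is $1$-Lipschitz.

Let $\mathcal N(z,\varrho)$ denote a graph ball and let $\operatorname{vol}(\varrho)=(c_G\varrho)^D$. Each agent's perturbation has norm at most $\bar h=h\sqrt{dk}$. We will take $T$ to be a multiple of $T_0$, and $K\bar h\le1/12$. A perturbation raises $\max_i\|U_i\|^2$ by at most $3\bar h$, so Lemma 2(b) keeps the whole run in $\mathcal S$.

Let $G_e$ be the sum of $\|\mathbf U^{\ell+1}-\mathbf U^\ell\|^2$ over the DGD steps of epoch $e$. The perturbations are centered, so by (9) each raises $\mathbb EF$ by at most $m\bar h^2/(2\alpha)$. With (11),
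$$\frac1K\sum_{e<K}\mathbb EG_e\le m\Big(\frac CK+\bar h^2\Big).\tag{12}$$
We now bound $\mathbb E[G_e\mid\mathbf U]$ from below when the epoch starts at a state $\mathbf U$ with $\operatorname{err}(\mathbf U)>\Delta+\varepsilon/2$.

If $\|\nabla F(\mathbf U)\|\ge c\varepsilon\sqrt m$ and $\bar h\le c\alpha\varepsilon/2$, the first step alone gives $G_e\ge(c\alpha\varepsilon/2)^2m$. If the gradient is smaller, Proposition 2 gives
$$\sum_\omega\nabla^2F[\mathbf V_\omega,\mathbf V_\omega]\le-\varepsilon m/32.\tag{13}$$

**Step 1: Many unstable balls.** We localize (13) with a partition of unity, as in the IMS localization formula. Put $\eta=c\sqrt{\alpha\varepsilon}$. Choose an integer $\varrho\le\Upsilon^{C_D}$ with $e^{-\eta\varrho}\operatorname{vol}(\varrho+1)^{1/2}\le1/2$. Define vectors indexed by $z\in[m]$:
$$\phi_z(i)=\big(e^{-\eta\operatorname{dist}(z,i)}-e^{-\eta\varrho}\big)_+,\qquad\psi(i)=\phi(i)/\|\phi(i)\|.$$
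Then $\|\phi(i)\|\ge1/2$. For adjacent $i,j$ we have $\|\phi(i)-\phi(j)\|\le2\eta(\|\phi(i)\|+1/2)$, so $\|\psi(i)-\psi(j)\|\le8\eta$. Also,
$$\sum_z\|\psi_z(i)V_i-\psi_z(j)V_j\|^2=\|V_i-V_j\|^2+\langle V_i,V_j\rangle\|\psi(i)-\psi(j)\|^2.$$
The local Hessian terms are unchanged by this splitting. Hence
$$\sum_{z,\omega}\nabla^2F[\psi_z\mathbf V_\omega,\psi_z\mathbf V_\omega]\le-\frac{\varepsilon m}{64},\qquad\sum_{z,\omega}\|\psi_z\mathbf V_\omega\|^2\le Cm.$$

Call $z$ *unstable* if some unit vector $\mathbf u$ supported on $\mathcal N(z,\varrho)$ has $\nabla^2F[\mathbf u,\mathbf u]\le-\gamma$, where $\gamma=c\varepsilon$. The other nodes contribute at least $-\varepsilon m/128$ in total. Each unstable node contributes at least $-C\operatorname{vol}(\varrho)/\alpha$. So there are at least $c\alpha\varepsilon m/\operatorname{vol}(\varrho)$ unstable nodes.

**Step 2: Motion near each unstable ball.** We use a local form of the coupling argument of [5]. Fix an unstable $z$ with its vector $\mathbf u$, and let $\beta=c\alpha\gamma/T$. Call a perturbation *stuck* if $\|U_i^\ell-U_i\|\le\beta$ for all $0\le\ell\le T$ and all $i\in\mathcal N(z,\varrho+T)$.

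Suppose two stuck perturbations differ by $\lambda\mathbf u\ne0$. The difference $\delta^\ell$ of their trajectories is supported on $\mathcal N(z,\varrho+\ell)$. With $J=I-\alpha\nabla^2F(\mathbf U)$,
$$\|\delta^{\ell+1}-J\delta^\ell\|\le\beta\|\delta^\ell\|.$$
Since $J\succ0$, multiplication by $J$ does not decrease the Rayleigh quotient of $J$. By (9), the remainder changes this quotient by at most $C\beta$ per step. The quotient of $\delta^\ell$ therefore stays above $1+3\alpha\gamma/4$, and $\|\delta^{\ell+1}\|\ge(1+\alpha\gamma/2)\|\delta^\ell\|$. It follows that
$$|\lambda|\le\lambda_0:=2\beta\operatorname{vol}(\varrho+T)^{1/2}(1+\alpha\gamma/2)^{-T}.$$

The projection of a cube $[-h,h]^{n'}$ along $\mathbf u$ has volume $(2h)^{n'-1}\|\mathbf u\|_1$. So the perturbation is stuck with probability at most $1/2$, provided that
$$\lambda_0\sqrt{dk\operatorname{vol}(\varrho)}\le h.\tag{14}$$
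If it is not stuck and $\bar h\le\beta/2$, some agent in $\mathcal N(z,\varrho+T)$ contributes at least $\beta^2/(4T)$ to $G_e$. Each agent lies in at most $\operatorname{vol}(\varrho+T)$ such balls. In both gradient cases we obtain
$$\mathbb E[G_e\mid\mathbf U]\ge\pi m,\qquad\pi:=\frac{c\alpha\varepsilon\beta^2}{T\operatorname{vol}(\varrho)\operatorname{vol}(\varrho+T)}.$$

**Step 3: Choice of the parameters.** Take $K=\lceil C/(\pi\varepsilon)\rceil$ and $\bar h=c/K$. All the upper bounds required of $\bar h$ then hold. Both $K$ and $h^{-1}$ are bounded by a polynomial in $\Upsilon T$ that depends only on $D$, whereas $\lambda_0$ decays exponentially in $\alpha\gamma T$. Thus (14) holds for some multiple $T\le\Upsilon^{C_D}$ of $T_0$, after enlarging $C_D$.

By (12), the expected fraction of epochs starting with $\operatorname{err}>\Delta+\varepsilon/2$ is at most $\varepsilon/8$. Since $\operatorname{err}\le4$, the theorem follows. ∎

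## D Proof of Proposition 1

(a) Let $M$ and $P$ be orthogonal projectors of ranks $r$ and $k$, with $MP=0$. Put $b=\sqrt{r/k}$. Give every agent the map $\mathcal H^{1/2}$, where $\mathcal H$ acts on the orthonormal pair $(M/\sqrt r,P/\sqrt k)$ by
$$\begin{pmatrix}1/4+b/2&1/4\\1/4&1/4\end{pmatrix},$$
and is the identity on their orthogonal complement. The spectrum of $\mathcal H$ lies in $[b/8,1]$.

Take $U$ with $UU^\top=bP$, so that $U^\top U=bI$. Then $\mathcal H(UU^\top-M)=-(b/2)M$, and $\nabla f_i(U)=0$. Keeping only the blocks of $UV^\top+VU^\top$ between the ranges of $M$ and $P$, (8) gives
$$\nabla^2f_i(U)[V,V]\ge-\tfrac b2\|MV\|^2+b\|MV\|^2\ge0.$$
So $(U,\dots,U)$ is a second-order critical point with positive error.

(b) Take two agents with $w_{12}=\eta\alpha$, where $0<\eta\le1/3$. Then
$$F=\tfrac14\sum_{i=1}^2\|U_iU_i^\top-M\|^2+\tfrac\eta2\|U_1-U_2\|^2,$$
which does not depend on $\alpha$. Write $M=XX^\top$ with $X\in\mathbb R^{d\times r}$. For $\eta$ small, both matrices $X^\top U_i$ are invertible on the compact set $\{F\le3\eta\|X\|^2\}$.

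The part of this set where their determinants have opposite signs is relatively open and closed. It contains $(X,XO)$ for a reflection $O$, and there $F\le2\eta\|X\|^2$. A minimizer over this part is therefore a local minimizer of $F$ with $U_1\ne U_2$. Criticality forces nonzero local gradients, hence positive error. ∎

## E Proof of the Intermediate Result in Phase I (Lemma 2)

Write
$$q_i^\ell=\|U_i^\ell\|^2,\quad a_i^\ell=\|\mathcal A_i(U_i^\ell U_i^{\ell\top})\|^2,\quad b_i=\|y_i\|^2,\quad\Gamma_i^\ell=\sum_jw_{ij}\|U_j^\ell-U_i^{\ell+1}\|^2.$$

**Step 1: Local dissipation.** We claim that
$$q_i^{\ell+1}+\alpha a_i^\ell+\tfrac12\Gamma_i^\ell\le(Wq^\ell)_i+\alpha b_i\tag{15}$$
whenever $\mathbf U^\ell$ lies in $\mathcal S$ or is a critical point. Let $g=\nabla f_i(U_i^\ell)$. By (8),
$$2\langle U_i^\ell,g\rangle=a_i^\ell+\|\rho_i\|^2-b_i,\qquad\|g\|^2\le L_0q_i^\ell\|\rho_i\|^2.$$

At a critical point, $(Wq^\ell)_i-q_i^\ell=\Gamma_i^\ell+2\alpha\langle U_i^\ell,g\rangle$, which gives (15).

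In general, $U_i^{\ell+1}$ is the $w_{ij}$-weighted mean of the $U_j^\ell$, with $U_i^\ell$ replaced by $U_i^\ell-\alpha g/w_{ii}$. The variance of these points is at least $\Gamma_i^\ell/2-\alpha^2\|g\|^2/w_{ii}$. Therefore
$$q_i^{\ell+1}\le(Wq^\ell)_i-2\alpha\langle U_i^\ell,g\rangle+3\alpha^2\|g\|^2-\tfrac12\Gamma_i^\ell.$$
On $\mathcal S$ we have $3\alpha L_0q_i^\ell\le1$, and (15) follows.

By the definitions of $R$ and $T_0$ and by (4), for every $i$,
$$\alpha\sum_{v<T_0}(W^vb)_i\le\alpha(\Lambda+T_0L)R^2\le2\alpha T_0LR^2\le R.\tag{16}$$

**Step 2: A backward random walk.** Consider $\mathbf U^0,\dots,\mathbf U^{T_0}$ satisfying (15), and let $\bar q=\max_iq_i^{T_0}$. We show that the following three conditions are incompatible:
$$\bar q\ge S/4,\qquad\bar q\ge\max_iq_i^0,\qquad\max_{i,\ell}q_i^\ell\le4\bar q.$$

Assume them. Run a Markov chain $X_v$ with transition matrix $W$, started at a node attaining $\bar q$. Define
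$$\tilde U_v=U_{X_v}^{T_0-v},\quad\tilde Z_v=\tilde U_v\tilde U_v^\top,\quad\bar a_v=\mathbb E\,a_{X_v}^{T_0-v-1},\quad\gamma_v=\mathbb E\|\tilde U_{v+1}-\tilde U_v\|^2.$$
Summing (15) along the chain and using (16) gives
$$\mathbb E\|\tilde U_v\|^2\ge\bar q-R,\qquad\sum_{v<T_0}\big(\alpha\bar a_v+\tfrac12\gamma_v\big)\le2\alpha T_0LR^2.$$

Fix $v<T_0/2$. Since $\Lambda\ge(t+1)^2L$, we have $v+t<T_0$. Apply $\mathcal A_{X_{v+t}}$ to $\tilde Z_v$, and telescope through $\tilde Z_{v+1},\dots,\tilde Z_{v+t}$ to the preceding iterate at the node $X_{v+t}$.

Given the chain up to time $v+j$, the law of $X_{v+t}$ is a row of $W^{t-j}$, so Definition 1 applies to each increment. The last increment of the factor has mean square at most $\frac32\gamma_{v+t}$, because $w_{ii}\ge2/3$. Hence
$$\sqrt{\mu\,\mathbb E\|\tilde Z_v\|^2}\le\sqrt{\bar a_{v+t}}+C\sqrt{\bar q}\Big(\sum_{j=1}^t\sqrt{L_{t-j}\gamma_{v+j-1}}+\sqrt{L_0\gamma_{v+t}}\Big).$$

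Take the root mean square over $v<T_0/2$, using Minkowski's inequality. Since $\|\tilde U_v\|^4\le k\|\tilde Z_v\|^2$, we get
$$(\bar q-R)^2\le Ck\kappa R^2(1+\alpha\Lambda\bar q)\le C\bar q^2/C_0^2.$$
The last step uses (4) and $\bar q\ge S/4$. For $C_0$ large we also have $R\le\bar q/2$, which gives a contradiction.

**Step 3: Conclusion.** For (a), apply Step 2 to the constant sequence at a critical point.

For (b), induction using (15) and (16) gives $q_i^\ell\le S/2+R\le S$ throughout the window. If the asserted bound failed, all three conditions of Step 2 would hold. ∎

## F Proof of the Intermediate Result in Phase II (Lemma 3)

Fix a small universal $\epsilon\le1/4$, chosen in Step 3, and assume $r\le\epsilon k/2$.

**Step 1: Construction.** Write $M=\sum_{a\le r}\lambda_ae_ae_a^\top$ with orthonormal $e_a$, and let $x_a=\sqrt{\lambda_a}e_a$. For dyadic scales $s=2^{-l}\|M\|_{\rm op}$, $l\ge0$, let
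$$I_s=\{a:s/2<\lambda_a\le s\},\qquad M_s=\sum_{a\in I_s}x_ax_a^\top.$$
Only scales with $I_s\neq\emptyset$ are used. With $Z=UU^\top$, define
$$\Pi_s=(I+U^\top U/s)^{-1},\qquad\Xi_s=U\Pi_s/\sqrt s,\qquad n_s=k-\|\Pi_s\|^2.$$
The quantity $n_s$ is a smooth count of the eigenvalues of $Z$ above $s$.

Let $\chi$ equal one on $[0,\epsilon]$, vanish on $[2\epsilon,\infty)$, and be linear in between. Put
$$\chi_s=\chi(n_s/k),\qquad\theta_s=\chi_s/\|\Pi_s\|.$$
Call $s$ *active* if $n_s\le2\epsilon k$. We have $\theta_s^2\le2/k$, and $\theta_s=0$ at inactive scales.

For $a\in I_s$ and each standard basis vector $g\in\mathbb R^k$, define
$$v_a=\frac{\lambda_a+s}{\sqrt{\lambda_as}}\,\Xi_s^\top e_a,\qquad V_{a,g}=\theta_s\big(x_ag^\top\Pi_s-\sqrt s\,\Xi_sg\,v_a^\top\big),$$
$$Y_a=\theta_s^2\big(\sqrt s\,\|v_a\|^2\,\Xi_s\Pi_s-2x_av_a^\top\Pi_s^2\big),\qquad Y=U+\sum_aY_a.$$
The index $\omega$ is the pair $(a,g)$.

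Using $\Pi_sU^\top=\sqrt s\,\Xi_s^\top$, direct multiplication gives
$$\sum_gV_{a,g}V_{a,g}^\top=\chi_s^2x_ax_a^\top+\operatorname{sym}(Y_aU^\top).$$
Consequently,
$$B=-\sum_s(1-\chi_s^2)M_s.\tag{17}$$
Similarly, with $\xi_a=x_a-Uv_a$,
$$Q_{a,g}=2\theta_s\sqrt s\operatorname{sym}\big(\xi_a(\Xi_sg)^\top\big),\tag{18}$$
$$\xi_a=x_a-\frac{\lambda_a+s}{\sqrt{\lambda_a}}Z(Z+sI)^{-1}e_a=-\frac1{\sqrt{\lambda_a}}(I+Z/s)^{-1}Ee_a.\tag{19}$$

**Step 2: Size estimates.** The two expressions in (19) give $\|\xi_a\|\le C\sqrt s$ and $\|\xi_a\|\le C\|Ee_a\|/\sqrt s$. Multiplying them gives $\|\xi_a\|^2\le C\|Ee_a\|$.

Let $z_1\ge\dots\ge z_k$ be the eigenvalues of $U^\top U$. By the Eckart–Young theorem, $\sum_{j>r}z_j\le\sqrt k\|E\|$. Hence
$$\|\Xi_s\|^2=\sum_j\frac{z_j/s}{(1+z_j/s)^2}\le n_s=\sum_j\Big(1-\frac1{(1+z_j/s)^2}\Big)\le r+\frac{2\sqrt k\|E\|}s.\tag{20}$$
By (18) and (20),
$$\sum_{a,g}\|Q_{a,g}\|^2\le\frac Ck\sum_a\Big(r\|Ee_a\|^2+\sqrt k\,\|E\|\,\|Ee_a\|\Big)\le C\sqrt{\frac rk}\|E\|^2.$$

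If $\chi_s<1$, then $n_s>\epsilon k$, and (20) gives $s\le4\|E\|/(\epsilon\sqrt k)$. By (17), $\|B\|^2\le16r\|E\|^2/(\epsilon^2k)$. This proves (b) once $\epsilon$ is fixed.

Finally, $\|v_a\|\le C$. Therefore $\sum_g\|V_{a,g}\|^2\le Cs$ and $\|Y_a\|\le C\sqrt{s/k}$. Summing over $a$, with Cauchy–Schwarz for $Y$, proves (d).

**Step 3: Lipschitz estimates.** All the maps are locally Lipschitz. It suffices to bound their derivatives almost everywhere along a segment with unit direction. Dots denote these derivatives.

With $\hat U=U/\sqrt s$,
$$\begin{pmatrix}I&-\hat U\\\hat U^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}(I+Z/s)^{-1}&\Xi_s\\-\Xi_s^\top&\Pi_s\end{pmatrix}.$$
This is the inverse of the identity plus a skew-symmetric matrix. It has operator norm at most one, and its derivative has Frobenius norm at most $\sqrt{2/s}$. Since the $e_a$ are orthonormal, we obtain
$$s\big(\|\dot\Pi_s\|^2+\|\dot\Xi_s\|^2\big)+\sum_{a\in I_s}\big(s\|\dot v_a\|^2+\|\dot\xi_a\|^2\big)\le C.\tag{21}$$
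Also $|\dot n_s|\le C\sqrt{k/s}$, so
$$|\dot\chi_s|\le\frac C{\epsilon\sqrt{ks}},\qquad|\dot\theta_s|\le\frac C{\epsilon k\sqrt s}.$$

Only active scales contribute to the derivatives. Let $s_0$ be the smallest of them. Summing geometric series in (20) over the dyadic scales $s\ge s_0$ gives
$$\sum_{s\text{ active}}\|\Xi_s\|^2\le C\sum_j\min\{1,z_j/s_0\}\le Cn_{s_0}\le C\epsilon k.$$
This bound does not involve the number of scales, which is why the conditioning of $M$ never enters. Together with (21), it yields
$$\sum_{s\text{ active}}\sum_{a\in I_s}\|\Xi_s\|^2\big(s\|\dot v_a\|^2+\|\dot\xi_a\|^2\big)\le C\epsilon k.\tag{22}$$

For $a\in I_s$, the product rule gives
$$\sum_g\|\dot V_{a,g}\|^2\le C\Big(\dot\theta_s^2sk+\theta_s^2\big(1+s\|\Xi_s\|^2\|\dot v_a\|^2\big)\Big),$$
$$\sum_g\|\dot Q_{a,g}\|^2\le Cs\Big(\dot\theta_s^2sk+\theta_s^2\big(1+\|\Xi_s\|^2\|\dot\xi_a\|^2\big)\Big),$$
$$\|\dot Y_a\|\le C\Big(\theta_s|\dot\theta_s|\sqrt{sk}+\theta_s^2\big(1+\sqrt s\,\|\Xi_s\|\,\|\dot v_a\|\big)\Big).$$
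Sum over $a$ using (22), with Cauchy–Schwarz for the last line:
$$\sum_\omega\|\dot V_\omega\|^2+\frac1{\|M\|_{\rm op}}\sum_\omega\|\dot Q_\omega\|^2\le C\Big(\frac r{\epsilon^2k}+\epsilon\Big),\qquad\Big\|\sum_a\dot Y_a\Big\|\le C\Big(\frac r{\epsilon k}+\sqrt{\frac rk}\Big).$$
By (17), $\|\dot B\|^2\le C\|M\|_{\rm op}\,r/(\epsilon^2k)$.

The constants in this step do not depend on $\epsilon$. Choosing first $\epsilon$ small and then $k/r$ large proves (a) and (c). ∎

## G Proofs of the RIP Properties

### G.1 Proof of Lemma 1

Let $X_0,\dots,X_t$ be the Markov chain with transition matrix $W$ and uniform initial law. Write
$$P_{X_t}=P_{X_0}+\sum_{v=1}^t(P_{X_v}-P_{X_{v-1}}).$$
Each increment has mean square $2\mathcal D(\mathbf P)/m$. Given $X_0,\dots,X_v$, the law of $X_t$ is a row of $W^{t-v}$.

Apply $\mathcal A_{X_t}$. The first term has mean square between $\mu\|\mathbf P\|^2/m$ and $L\|\mathbf P\|^2/m$. The $v$-th increment has mean square at most $2L_{t-v}\mathcal D(\mathbf P)/m$. The triangle inequality in $L^2$ gives (6).

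For (7), pair the same decomposition with $\mathcal A_{X_t}^*\zeta_{X_t}$, condition in the same way, and use Cauchy–Schwarz. The first term contributes at most $\nu_t\|\mathbf P\|/\sqrt m$. The $v$-th increment contributes at most $\nu_{t-v}\sqrt{2\mathcal D(\mathbf P)/m}$. ∎

### G.2 Proof of Corollary 1

**Step 1: One row.** Fix a probability vector $w$ with entries at most $p$, and put $x=pk\bar d/n$. For a fixed unit-norm $Z$, the sum $\sum_jw_j\|\mathcal A_jZ\|^2$ is a weighted chi-square variable. Its weights sum to one and are at most $p/n$. Bernstein's inequality and the covering argument for low-rank matrices [3, Lemma 3.1 and the proof of Thm. 2.3] give
$$\sup_{\operatorname{rank}Z\le3k,\ \|Z\|=1}\Big|\sum_jw_j\|\mathcal A_jZ\|^2-1\Big|\le C(\sqrt x+x).$$
Bernstein's inequality also gives $\sum_jw_j\|\zeta_j\|^2\le C\sigma^2(1+x)$.

Given the noise, $\sum_jw_j\mathcal A_j^*\zeta_j$ is a scalar multiple of a symmetric Gaussian matrix. The usual bound on its operator norm yields
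$$\Big\|\sum_jw_j\mathcal A_j^*\zeta_j\Big\|_{(3k)}^2\le\frac{Ck\bar d}n\sum_jw_j^2\|\zeta_j\|^2.$$
For $C$ large, these three bounds hold together with probability at least $1-e^{-10\bar d}$.

**Step 2: All rows and times.** The sequence $p_u\in[1/m,1]$ is nonincreasing. Apply Step 1 to all rows of $W^u$, for $u=t$ and for the first times at which $p_u\le2^{-l}$, $0\le l\le\log_2m$. This involves at most $m(2+\log_2m)$ rows.

Upper bounds pass to later times by convexity, and $\nu_u$ is nonincreasing for the same reason. At the cost of a factor two in $p_u$, this gives the stated $L_u$ and $R$. The condition on $N_t$ gives $\mu=1/2$ and $\kappa\le C$.

Since $N\ge N_t\ge C\bar d$, we also have $\sum_j\|\zeta_j\|^2\le2m\sigma^2$ with probability at least $1-e^{-10\bar d}$. Using $\sum_i(W^u)_{ij}^2\le p_u$, we obtain
$$\nu_u^2\le C\sigma^2p_uk\bar d/n\le C\sigma^2L_u.$$
Thus $\bar\nu^2\le C\sigma^2\Lambda$, and the bound on $\Delta$ follows. A union bound gives the stated probability.

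**Step 3: The horizon.** Since $p_u\to1/m$, an admissible $t$ exists when $N\ge2Ck\bar d$.

For (5), fix $u\ge1$. Since $W\succeq0$, we have $p_u=(W^u)_{ii}$ for some $i$. Let $\varphi$ be the $i$-th column of $(I+u(I-W))^{-1}$. It is a probability vector with $u\mathcal D(\varphi)\le\varphi_i$. Moreover $p_u\le\varphi_i$, because $\lambda^u\le(1+u(1-\lambda))^{-1}$ on $[0,1]$.

Suppose $\varphi_i>2/m$. At most $2/\varphi_i<m$ nodes have value at least $\varphi_i/2$. So a path of at most $2/\varphi_i$ edges joins $i$ to a node with value below $\varphi_i/2$. Cauchy–Schwarz along this path gives $\mathcal D(\varphi)\ge w_{\min}\varphi_i^3/8$. Therefore
$$p_u\le\max\Big\{\frac2m,\sqrt{\frac8{w_{\min}u}}\Big\}.$$
The choice $t=\lceil C(1+(k\bar d/n)^2/w_{\min})\rceil$ is then admissible. Substituting the bound on $p_u$ in (3) gives $\sqrt\Lambda\le Ct$, which is (5). ∎
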